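# A Short Proof of the Trichotomy of Universal Interactive Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** How quickly can a concept be learned from unlabeled data and yes/no questions? Hanneke, Karbasi, Moran and Velegkas showed that the optimal distribution-dependent rate is always arbitrarily fast, exponential, or arbitrarily slow, and that two kinds of infinite tree decide which. We give a simpler proof of their full theorem. Both upper bounds start from a pattern avoidance function that is guessed without labels and need only be correct with positive probability. Both lower bounds follow from one counting lemma, applied to the given tree without modifying it. Only textbook results are assumed.

## 1 Introduction

Suppose that unlabeled examples are free, and that a learner pays for each yes/no question it puts to an expert. Its learning curve is its expected error as a function of the number of questions. The theory of universal learning [BHM⁺21] asks how fast this curve can decay for every fixed data distribution. Hanneke, Karbasi, Moran and Velegkas [HKMV22] answered this question completely. We prove their theorem again, with most of the machinery removed.

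### 1.1 The Learning Setting

We use the model of [HKMV22]. The domain $\mathcal X$ is a Polish space. The concept class is $\mathbb H=\{h(\theta,\cdot):\theta\in\Theta\}\neq\emptyset$, where $\Theta$ is Polish and $h:\Theta\times\mathcal X\to\{0,1\}$ is Borel. Classifiers are universally measurable. For a distribution $P$ on $\mathcal X\times\{0,1\}$ with marginal $P_{\mathcal X}$, let $\mathrm{er}(f)=P\{(x,y):f(x)\ne y\}$. We call $P$ *realizable* if $\inf_{h\in\mathbb H}\mathrm{er}(h)=0$.

The parametrization extends to a set $\Theta^*\supseteq\Theta$ which contains, for each realizable $P$, a target $\theta^*$ with $\mathrm{er}(h(\theta^*,\cdot))=0$. It will not matter which such target is assigned to $P$.

A learner with budget $n$ sees i.i.d. points $X_1,X_2,\ldots\sim P_{\mathcal X}$. It adaptively asks at most $n$ questions "is $\theta^*\in\hat\Theta$?", with $\hat\Theta\subseteq\Theta^*$ arbitrary, and outputs a classifier $\hat h_n$. A *label query* asks for $Y_i=h(\theta^*,X_i)$. The pairs $(X_i,Y_i)$ are i.i.d. with law $P$. Points of the stream that have not yet been used are called *fresh*.

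**Definition 1 (Rates).** A *rate* is a function $R:\mathbb N\to(0,1]$ tending to zero. Non-integer arguments are rounded up.

- $\mathbb H$ is *learnable at rate $R$* if there is a learner such that every realizable $P$ has constants $C,c>0$ with $\mathbb E[\mathrm{er}(\hat h_n)]\le CR(cn)$ for all $n$.
- $\mathbb H$ is *not learnable faster than $R$* if for every learner there are a realizable $P$ and $C,c>0$ with $\mathbb E[\mathrm{er}(\hat h_n)]\ge CR(cn)$ for infinitely many $n$.

The rate $R$ is *optimal* if both statements hold. The class *admits arbitrarily fast rates* if the first holds for every $R$. It *requires arbitrarily slow rates* if the second holds for every $R$.

We define the two kinds of tree together. Fix *widths* $w_1,w_2,\ldots$. An *address* of length $|u|=t\ge 0$ is a sequence $u=(u_1,\ldots,u_t)$ with $u_s\in\{0,1\}^{w_s}$. Write $u_{<s}=(u_1,\ldots,u_{s-1})$. Functions act on tuples coordinatewise.

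**Definition 2 (Trees [BHM⁺21]).** A *tree* of depth $d\le\infty$ assigns a tuple $x_u\in\mathcal X^{w_{|u|+1}}$ to each address $u$ with $|u|<d$. A function $f$ *follows* $u$ if $f(x_{u_{<s}})=u_s$ for all $1\le s\le|u|$. The tree is a *tree for $\mathbb H$* if every address of length at most $d$ is followed by some concept. A tree for $\mathbb H$ is a *Littlestone tree* when $w_t=1$ for all $t$, and a *VCL tree* when $w_t=t$ for all $t$.

### 1.2 Main Result

**Theorem 1 ([HKMV22]).** *Exactly one of the following holds for $\mathbb H$.*

1. *It has no infinite Littlestone tree, and it admits arbitrarily fast rates, even with label queries alone.*
2. *It has an infinite Littlestone tree but no infinite VCL tree, and its optimal rate is $e^{-n}$.*
3. *It has an infinite VCL tree, and it requires arbitrarily slow rates, although some learner has $\mathbb E[\mathrm{er}(\hat h_n)]\to0$ for every realizable $P$.*

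Our learners are deterministic and use a finite number of unlabeled points, fixed in advance for each $n$. The lower bounds hold even for randomized learners that know $P_{\mathcal X}$.

### 1.3 Technical Overview

The original exponential upper bound builds a description of the target that is correct with high probability. To do so it simulates an infinite game on labeled batches and estimates how long the batches must be. It then takes a majority of partial concept classes, bounds the VC dimension of that majority, and applies the one-inclusion graph predictor.

These steps can be dropped, because $n$ questions suffice to choose among $2^n$ candidates. The learner can afford exponentially many label-free guesses, so each guess needs only a fixed positive chance of success. Lemma 1 supplies such guesses. It also gives the arbitrarily fast rates, where one frequency threshold replaces the original ranking of equivalence classes.

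The original lower bounds each use a coding lemma, a lemma that rebuilds the tree to make its points distinct, a random branch, and Fatou's lemma. We instead place a finite hard problem below *every* node. Wherever a partial branch ends, it can then be extended to defeat the learner once more (Lemma 2). Repeated points do no harm, since they only gain mass.

### 1.4 Related Work

**Universal rates.** The closest work is [HKMV22], whose proof of Theorem 1 is the only earlier one we know. We keep the outline of its fast learner: guess labels, compare the guesses on unlabeled data, and query disagreements. Counting answer strings, and obtaining the hard target as a limit of concepts, also come from there.

The trees and pattern avoidance functions are due to Bousquet, Hanneke, Moran, van Handel and Yehudayoff [BHM⁺21]. Step 1 of our Lemma 1 condenses their argument for measurable winning strategies. Step 2 replaces playing such a strategy along the data.

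Later work treats label queries [HKMV24], lower bounds with a fixed marginal [BHM⁺23], and agnostic rates [HM26]. The last of these combines winning strategies with relabeling of the data. Hanneke and Wang [HW26] combine winning strategies with a halving-type rule for online prediction.

**Lists of candidates.** The link between binary queries and covers is due to Kulkarni, Mitter and Tsitsiklis [KMT93], and learning by selection from a cover to Benedek and Itai [BI91]. Candidates are generated by guessing labels in [BPS09, ABM19, HKLM22]. Lemma 4 uses the halving algorithm [Lit88] on an unlabeled sample known in advance, in the manner of [HKS94, BKM97]. The nested choice in Lemma 2 is the usual Baire category construction.

## 2 Preliminaries

### 2.1 Standard Facts

Besides elementary measure theory and probability, we use three facts.

**(F1) Sauer's lemma [Sau72].** If $V\subseteq\{0,1\}^m$ misses some pattern on every set of $k$ coordinates, then $|V|\le\sum_{i<k}\binom mi$. For $m\ge2$ this is at most $m^k$.

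**(F2) Analytic sets [Kec95, §14 and Theorem 21.10].** Analytic subsets of Polish spaces include the Borel sets and are universally measurable. They are closed under countable unions, countable intersections, Borel preimages and projections.

**(F3) Boundedness [Kec95, Theorem 31.1].** Let $\prec$ be an analytic relation on a Polish space with no infinite descending chain. Then each point $\tau$ can be given a *countable* ordinal $\rho(\tau)$ so that $\tau'\prec\tau$ implies $\rho(\tau')<\rho(\tau)$.

### 2.2 Guessing a Pattern Avoidance Function

Call a function $g:\mathcal X^k\to\{0,1\}^k$ *sound* for $P$ if
$$g(X_1,\ldots,X_k)\neq(Y_1,\ldots,Y_k)\quad\text{almost surely.}$$
For $k=1$ this says that $1-g$ has error zero. In the absence of an infinite tree, a sound function can be guessed from an unlabeled *seed*.

**Lemma 1.** *Suppose that $\mathbb H$ has no infinite tree with widths $(w_t)$. Then there are universally measurable maps*
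$$g_j:\mathcal X^{\ell_j}\times\mathcal X^{k_j}\to\{0,1\}^{k_j},\qquad j=1,2,\ldots,$$
*with each $k_j$ among the widths, such that every realizable $P$ has an index $j$ with*
$$q:=\Pr_{Z\sim P_{\mathcal X}^{\ell_j}}\big[\,g_j(Z,\cdot)\text{ is sound for }P\,\big]>0.$$

*Proof.* A *history* of length $t\ge0$ is a sequence $v=(x_1,b_1,\ldots,x_t,b_t)$ with $x_s\in\mathcal X^{w_s}$ and $b_s\in\{0,1\}^{w_s}$. Histories form a Polish space. Let $W_0$ be the set of histories for which no $h\in\mathbb H$ has $h(x_s)=b_s$ for all $s$. For countable ordinals $\alpha>0$, put
$$W_{<\alpha}=\bigcup_{\beta<\alpha}W_\beta,\qquad W_\alpha=\{v:\ \forall x\ \exists b\ \ (v,x,b)\in W_{<\alpha}\},$$
where $x$ and $b$ have the next width. The complement of $W_0$ is the projection of a Borel set along $\Theta$. By (F2) and induction, every $W_\alpha$ has an analytic complement, and so is universally measurable.

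*Step 1: the empty history lies in some $W_\gamma$.* The *branches* of a tree of finite depth $d$ are the histories read along its addresses of length $d$. The tree is a tree for $\mathbb H$ exactly when no branch lies in $W_0$.

On the Polish space of finite-depth trees, write $\tau'\prec\tau$ if both are trees for $\mathbb H$ and $\tau'$ is $\tau$ with one more level. This relation is analytic. It has no infinite descending chain, since the union of one would be an infinite tree for $\mathbb H$. Take $\rho$ from (F3).

We show by induction on $\rho(\tau)$ that each finite-depth tree $\tau$ for $\mathbb H$ has a branch in $W_{\rho(\tau)+1}$. If not, each branch $v$ has a tuple $x$ such that $(v,x,b)\notin W_\beta$ for all $b$ and all $\beta\le\rho(\tau)$. Add these tuples as a new level to obtain $\tau'$. Taking $\beta=0$ shows that $\tau'\prec\tau$. Taking $\beta=\rho(\tau')+1\le\rho(\tau)$ then contradicts the induction hypothesis. Applying the result to the tree of depth zero gives a countable $\gamma$ as required.

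*Step 2: take the least ordinal that the data can reach.* For an address $u=(u_1,\ldots,u_t)$, an ordinal $0<\alpha\le\gamma$, and a seed $z=(z_1,\ldots,z_t)$ with $z_s\in\mathcal X^{w_s}$, let $g_{u,\alpha}(z,x)$ be the lexicographically first $b$ with
$$(z_1,u_1,\ldots,z_t,u_t,x,b)\in W_{<\alpha}.$$
If there is none, let it be the zero string. These countably many maps are universally measurable. List them as $g_1,g_2,\ldots$.

Let $P$ be realizable. Cut an i.i.d. labeled sample into blocks of sizes $w_1,w_2,\ldots$, and let $S_t$ be the history formed by the first $t$ blocks. Let $\alpha$ be the least ordinal such that $\Pr[S_t\in W_\alpha]>0$ for some $t\ge0$. Step 1 gives $\alpha\le\gamma$. Realizability gives $\alpha>0$, since $\Pr[S_t\in W_0]\le(w_1+\dots+w_t)\,\mathrm{er}(h)$ for every $h\in\mathbb H$.

Choose $t$ and $u$ so that the event
$$E=\{S_t\in W_\alpha\text{ and the labels of }S_t\text{ are }u\}$$
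has positive probability. Let $Z$ be the unlabeled part of $S_t$, and let $(\mathbf X,\mathbf Y)$ be the next block. On $E$, the equality $g_{u,\alpha}(Z,\mathbf X)=\mathbf Y$ implies $S_{t+1}\in W_{<\alpha}$. The latter event has probability zero, because $\alpha$ is minimal and countable. As $(\mathbf X,\mathbf Y)$ is independent of $S_t$, Fubini's theorem shows that $g_{u,\alpha}(Z,\cdot)$ is sound almost surely on $E$. Hence $q\ge\Pr[E]>0$. ∎

The learners built from the $g_j$ below compute each prediction from finitely many labels and finitely many values of these maps. They are therefore universally measurable.

## 3 Arbitrarily Fast Rates

Without an infinite Littlestone tree, Lemma 1 produces a perfect classifier with positive probability. Among many guesses the true labeling is therefore frequent, and few labelings can be frequent.

**Theorem 2.** *If $\mathbb H$ has no infinite Littlestone tree, then it is learnable at every rate $R$ using only label queries.*

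*Proof.* Take the maps of Lemma 1, which here have $k_j=1$. Set $r=\lfloor\sqrt n\rfloor$, $m=\lceil1/R(n)\rceil$ and $M=rm^2$.

> **Algorithm 1.**
> 1. For each $j\le r$, draw $m$ fresh seeds $Z$ and form the classifiers $1-g_j(Z,\cdot)$.
> 2. Draw $M$ fresh points. Keep each labeling of them that is produced by at least $m/r$ of these $rm$ classifiers.
> 3. While at least two labelings remain, query a point where two of them differ and discard all that are wrong there.
> 4. Output the first classifier that produces the remaining labeling, or the constant $0$ if none was kept.

At most $r^2\le n$ labelings are kept, and each query discards at least one, so the budget is respected.

Fix a realizable $P$, take $j$ and $q$ from Lemma 1, and suppose that $r\ge\max(j,2/q)$. The number $B$ of zero-error classifiers formed from $g_j$ is binomial with parameters $m$ and $q$. By Chebyshev's inequality, $\Pr[B<qm/2]\le4/(qm)$. If $B\ge qm/2\ge m/r$, then almost surely the true labeling is kept. It is never discarded, so the output is correct on all $M$ points.

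A classifier with error $\varepsilon$ is correct on $M$ fresh points with probability $(1-\varepsilon)^M$, and $\varepsilon(1-\varepsilon)^M\le1/M$. Summing over the $rm$ classifiers gives
$$\mathbb E[\mathrm{er}(\hat h_n)]\le\frac4{qm}+\frac{rm}{M}\le\Big(\frac4q+1\Big)R(n).$$
A larger constant covers the finitely many remaining $n$. ∎

### 3.1 An infinite Littlestone tree allows nothing faster than exponential

The next lemma gives both lower bounds. Fix an infinite tree for $\mathbb H$, of either kind. Let $T$ be the countable set of its points, and list all its addresses as $u^1,u^2,\ldots$. Given a distribution $\mu$ on $T$, call $f:T\to\{0,1\}$ *$\delta$-close* to an address $v$ if $\mu(f\ne h)<\delta$ for some $h:T\to\{0,1\}$ that follows $v$.

**Lemma 2.** *Let $n_1<n_2<\cdots$ be budgets, let $\delta_i>0$, and let $D_i$ be a finite nonempty set of proper extensions of $u^i$. Suppose that, for each $i$, every $f$ is $\delta_i$-close to at most a $2^{-n_i-1}$ fraction of $D_i$. Then every learner has a realizable $P$ with marginal $\mu$ such that*
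$$\mathbb E[\mathrm{er}(\hat h_{n_i})]\ge\delta_i/2\quad\text{for infinitely many }i.$$

*Proof.* Let $K$ be the closure of $\mathbb H|_T$ in the compact space $\{0,1\}^T$. Each $h\in K$ agrees with some concept on any given finite subset of $T$. So labeling $\mu$ by $h$ gives a realizable distribution $P_h$. For each address $v$, the set $K_v=\{h\in K:h\text{ follows }v\}$ is compact and nonempty.

We claim that each $D_i$ contains an address $v^i$ such that the expected error at budget $n_i$ is at least $\delta_i/2$ under $P_h$ for *every* $h\in K_{v^i}$. Otherwise, pick a counterexample $h_v\in K_v$ for each $v\in D_i$. Run the learner on all the $P_{h_v}$ with the same unlabeled data and the same random coins. By Markov's inequality, each run has error below $\delta_i$ with probability greater than $1/2$. So for some data and coins, more than half of the runs do.

Once the data and coins are fixed, however, the answers determine the output. These runs thus have at most $2^{n_i}$ distinct outputs, which together are $\delta_i$-close to at most half of $D_i$. This contradiction proves the claim.

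Now put $i_1=1$, and define $i_{s+1}$ by $u^{i_{s+1}}=v^{i_s}$. Each of these addresses properly extends the previous one. Hence the indices $i_s$ are distinct and the sets $K_{v^{i_s}}$ decrease. By compactness they have a common element $h$, and we take $P=P_h$. ∎

**Theorem 3.** *If $\mathbb H$ has an infinite Littlestone tree, then there is a marginal $\mu$ with the following property. Every learner has a realizable $P$ with marginal $\mu$ and $\mathbb E[\mathrm{er}(\hat h_n)]\ge4^{-n-1}$ for infinitely many $n$.*

*Proof.* Let $\mu_i$ be the law of $x_a$, where $a$ is uniform among the $2^{i+1}-1$ extensions of $u^i$ by at most $i$ bits. Let $\mu=\sum_{i\ge1}2^{-i}\mu_i$. Each such point $x_a$ has $\mu$-mass at least $\delta_i:=2^{-2i-1}$.

Let $D_i$ consist of the $2^{i+1}$ extensions of $u^i$ by exactly $i+1$ bits. If $f$ is $\delta_i$-close to $v\in D_i$, then on all these points it agrees with a function that follows $v$. So $v$ is the address reached from $u^i$ by taking $i+1$ steps according to the labels of $f$. Thus $f$ is $\delta_i$-close to at most one member of $D_i$. Apply Lemma 2 with $n_i=i$. ∎

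## 4 Exponential Rates

For classes with no infinite VCL tree, the learner first builds a list of candidates from unlabeled data. It then spends its whole budget choosing one of them.

### 4.1 Choosing from a list

**Lemma 3.** *Given a list $L$ of $2^n$ classifiers, a learner can use $n$ queries and $16^n$ fresh points to choose $\hat h_n\in L$ with*
$$\mathbb E[\mathrm{er}(\hat h_n)]\le\min_{f\in L}\mathrm{er}(f)+2^{-n}.$$

*Proof.* Consider the first member of $L$ with the least empirical error $\widehat{\mathrm{er}}$ on the fresh points. Given the points, its index is an $n$-bit function of $\theta^*$. Ask for these bits and output that member. Its error exceeds the minimum by at most $2\sum_{f\in L}|\widehat{\mathrm{er}}(f)-\mathrm{er}(f)|$. The expectation of each summand is at most the standard deviation of $\widehat{\mathrm{er}}(f)$, which is at most $4^{-n}/2$. ∎

### 4.2 From a sound function to a short list

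**Lemma 4.** *Let $g:\mathcal X^k\to\{0,1\}^k$ be universally measurable and let $m\ge2$. From $g$ and $m$ fresh points one can build, without queries, a list $L$ of at most $m^{k+1}$ classifiers such that, whenever $g$ is sound,*
$$\mathbb E\Big[\min_{f\in L}\mathrm{er}(f)\Big]\le\frac{k\log_2m}{m}.$$

*Proof.* For $x_1,\ldots,x_m\in\mathcal X$, let
$$V(x_1,\ldots,x_m)=\big\{y\in\{0,1\}^m:\ (y_{i_1},\ldots,y_{i_k})\ne g(x_{i_1},\ldots,x_{i_k})\text{ for all }i_1<\dots<i_k\big\}.$$
By (F1), this set has at most $m^k$ elements. Write $X_1,\ldots,X_m$ for the fresh points, and $V=V(X_1,\ldots,X_m)$. For $y\in V$ and $t\le m$, let $f_{y,t}(x)$ be the majority value of $z_t$ over
$$\{z\in V(X_1,\ldots,X_{t-1},x,X_{t+1},\ldots,X_m):\ z_{<t}=y_{<t}\}.$$
Ties and empty votes give $0$. These classifiers form $L$.

If $g$ is sound, the true labeling $Y=(Y_1,\ldots,Y_m)$ lies in $V$ almost surely. The sets $V_t=\{z\in V:z_{<t}=Y_{<t}\}$ then decrease from $V_1=V$ to $V_{m+1}=\{Y\}$. Whenever $f_{Y,t}(X_t)\ne Y_t$, we have $|V_{t+1}|\le|V_t|/2$. This can happen for at most $\log_2|V|\le k\log_2m$ values of $t$.

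The definition of the function $f_{Y,t}$ does not involve $(X_t,Y_t)$. Therefore
$$\sum_{t=1}^m\mathbb E[\mathrm{er}(f_{Y,t})]=\sum_{t=1}^m\Pr[f_{Y,t}(X_t)\ne Y_t]\le k\log_2m.$$
The least error in $L$ is at most the average of these $m$ errors. ∎

### 4.3 The exponential-rate learner

**Theorem 4.** *If $\mathbb H$ has no infinite VCL tree, then it is learnable at rate $e^{-n}$.*

*Proof.* Take the maps of Lemma 1 and set $r=\lfloor2^{n/4}\rfloor$.

> **Algorithm 2.**
> 1. For each $j\le r$ with $2^{k_j}\le r$, draw $r$ fresh seeds $Z$.
> 2. Apply Lemma 4 to each resulting function $g_j(Z,\cdot)$, with $m=\lfloor r^{1/k_j}\rfloor$.
> 3. Join the lists, pad to length $2^n$ with the constant $0$, and choose using Lemma 3.

There are at most $r^2$ lists, each of length at most $m^{k_j}\cdot m\le r^2$. Their total length is at most $r^4\le2^n$, as the last step requires.

Fix a realizable $P$, take $j$ and $q$ from Lemma 1, and write $k=k_j$. Once $r\ge\max(j,2^k)$, some seed for $g_j$ gives a sound function, except with probability $(1-q)^r$. Condition on the seeds and use the guarantee of Lemma 4 for the first such seed. With Lemma 3, this gives
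$$\mathbb E[\mathrm{er}(\hat h_n)]\le(1-q)^r+\frac{\log_2r}{\lfloor r^{1/k}\rfloor}+2^{-n}=O\big(n\,2^{-n/(4k)}\big).$$
Hence $\mathbb E[\mathrm{er}(\hat h_n)]\le Ce^{-cn}$ for all $n$, with $C,c>0$ depending on $P$. ∎

### 4.4 An infinite VCL tree forces arbitrarily slow rates

Below any node of an infinite VCL tree there are arbitrarily wide nodes. A prescribed amount of mass can therefore be made hard for as large a budget as we wish.

**Theorem 5.** *If $\mathbb H$ has an infinite VCL tree, then for every rate $R$ there is a marginal $\mu$ with the following property. Every learner has a realizable $P$ with marginal $\mu$ and $\mathbb E[\mathrm{er}(\hat h_n)]\ge R(n)$ for infinitely many $n$.*

*Proof.* Choose $n_1<n_2<\cdots$ with $R(n_i)\le2^{-i-3}$. For each $i$, choose an extension $a^i$ of $u^i$ whose tuple $x_{a^i}$ has $d_i\ge8(n_i+1)$ entries. Let $\mu_i$ be the law of a uniformly chosen entry, and let $\mu=\sum_{i\ge1}2^{-i}\mu_i$. Put
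$$D_i=\{(a^i,b):b\in\{0,1\}^{d_i}\},\qquad\delta_i=2^{-i-2}.$$
If $f$ is $\delta_i$-close to $(a^i,b)$, then $b$ differs from $f(x_{a^i})$ in fewer than $d_i/4$ coordinates. By Hoeffding's inequality, the fraction of such strings $b$ is at most $e^{-d_i/8}\le2^{-n_i-1}$. So Lemma 2 applies, and $\delta_i/2\ge R(n_i)$. ∎

## 5 Completing the Trichotomy

*Proof of Theorem 1.* First, every class is learnable. Enumerate a countable algebra that generates the Borel $\sigma$-field of $\mathcal X$, with repetitions if it is finite. Apply Lemma 3 to the indicators of its first $2^n$ sets. Every concept can be approximated in $P_{\mathcal X}$-measure by such indicators, so $\mathbb E[\mathrm{er}(\hat h_n)]\to0$ for every realizable $P$.

Every class satisfies at least one of the three tree conditions. The corresponding rates follow from Theorem 2 in the first case, Theorems 3 and 4 in the second, and Theorem 5 in the third. The marginals in Theorems 3 and 5 do not depend on the learner, so these bounds also hold when the marginal is known.

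Finally, the cases exclude one another. Learnability at rate $e^{-n^2}$ contradicts a lower bound of rate $e^{-n}$, and learnability at rate $e^{-n}$ contradicts a lower bound of rate $1/n$. ∎
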